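# Narrow label-linear transformers cannot beat the information exponent in-context

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that applies an MLP to its inputs, and correlates the features with the labels through linear attention, learns degree-$P$ single-index functions on an $r$-dimensional subspace from $r^{\Theta(P)}$ in-context examples [OSSW24]. We ask how far arbitrary MLPs, an arbitrary readout and $L$ attention layers can reduce this number while the labels still enter linearly. Statistical query bounds do not settle the question, because attention is computed far more accurately than its sampling error and every layer reuses the prompt. We prove an information-theoretic lower bound together with a matching construction. For every even polynomial link with information exponent $Q$, the optimal prompt length at attention width $\tilde\Theta(r)$ is $\tilde\Theta(r^{Q/2+\alpha_L})$, where $\alpha_L\in[\frac1{2L},\frac1L]$ is explicit. The lower bound applies to all such models that tolerate a vanishing random perturbation of the context labels and an inverse-polynomial error in the attention outputs. At fixed depth, the dependence on $Q$ persists up to width $r^{1+1/(5L)}$ and disappears at width $O(r^{1+1/L})$.

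## 1 Introduction

In-context learning (ICL) is the ability of a pretrained model to infer a function from the labeled examples in its prompt [GTLV22]. Oko, Song, Suzuki and Wu [OSSW24] analyzed it for single-index targets $\sigma_*(\langle\beta,x\rangle)$ whose directions $\beta$ lie in a common $r$-dimensional subspace of $\mathbb R^d$. Their transformer summarizes the context by the vector

$$\frac1N\sum_{i=1}^N y_i\,\mathrm{ReLU}(Wx_i+b)\in\mathbb R^m \tag{1.1}$$

and reads it out linearly. After pretraining, $\tilde O(r^{4P})$ examples suffice for links of degree $P$. They asked whether a transformer can match gradient-based feature learning in $r$ dimensions, whose rate is $r^{Q/2}$ for information exponent $Q\ge2$ [DNGL23].

Later work obtained shorter prompts by transforming the labels nonlinearly, through softmax or gating [NSO+25, OHS25]. We study the limits of the original mechanism, in which the MLP never sees a label. Two issues arise.

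- The coordinates of (1.1) look like correlational statistical queries (CSQ), which suggests a lower bound of $r^{Q/2}$ [DLS22]. However, that argument permits adversarial errors as large as the sampling error. An accurately computed sum can expose individual examples [AKM+21].

  *Is the information exponent a real obstruction when attention is computed accurately?*

- A deep model reads the same prompt several times, and reusing a batch is known to break CSQ predictions [DTA+24, LOSW24].

  *How much depth and width are needed before reuse removes the obstruction?*

### 1.1 Our Contributions

We consider *label-linear* transformers. Each of their $L$ layers computes $m$ sums over the context, and each summand is affine in its own label. The features may depend arbitrarily on the input, its position and all earlier attention outputs. The readout is arbitrary, and the model may know both the subspace and the link.

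**Theorem (Informal).** *Let $\sigma_*$ be an even polynomial with information exponent $Q$, and fix the depth $L$. Among label-linear transformers that tolerate a vanishing perturbation of their labels and have $O(\log r)$ bits of precision, the shortest prompt that gives small risk has length*

$$\underbrace{\tilde\Theta\big(r^{Q/2+\alpha_L}\big)}_{\text{width }m=r},\qquad \underbrace{\Omega\big(r^{Q/2+1/(4L)}\big)}_{m\le r^{1+1/(5L)}},\qquad \underbrace{O\big(r^{1+1/L}\big)}_{m\ge Cr^{1+1/L}},$$

*where $\alpha_L\in[\frac1{2L},\frac1L]$ is given in (3.1).*

For $\sigma_*=\mathrm{He}_4$, the guarantee of [OSSW24] is $\tilde O(r^{16})$. The optimal exponents at width $r$ are as follows.

| Depth $L$ | 1 | 2 | 3 | 4 | $L\to\infty$ |
|---|---|---|---|---|---|
| $Q/2+\alpha_L$ | $3$ | $5/2$ | $16/7$ | $11/5$ | $\to2$ |

Three consequences stand out.

- At width $\tilde O(r)$, the rate $r^{Q/2}$ is approached as the depth grows, but no constant depth attains it. This holds however the model is pretrained.
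- For $Q\ge4$ and $r\,\mathrm{polylog}(r)\le m\le r^2$, the depth needed to reach $r^{Q/2}$ is $\Theta(\log r/\log(m/r))$.
- A gradient of the squared loss is a label-linear sum. The lower bound therefore also covers $L$ gradient steps on a model with $m$ parameters, with any reuse of batches, under the same precision and label perturbation.

### 1.2 Related Works

**In-context learning of single-index models.** Softmax attention [NSO+25] and Mamba [OHS25] achieve prompt lengths governed by the generative exponent, which is at most two for polynomials. Gu, Xu and Zdeborová [GXZ26] compare one-layer models with a nonlinearity before or after attention. A nonlinear readout gives them a prompt length linear in the dimension, under the assumption $Q=1$. Letey et al. [LRL+26] show that a reduced linear attention block uses only the linear Hermite component of the target. Raj and Reddy [RR26] view deep linear attention as adaptive pooling of statistics, as we do. Communication complexity gives lower bounds for multi-layer state space models on combinatorial tasks [ZLWS26].

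**Lower bounds for single-index models.** Known bounds involving the information exponent concern particular algorithms [BGJ21] or the CSQ oracle [DLS22]. Statistical query and low-degree bounds involve the generative exponent [DPLB24]. The closest unconditional result that we know is due to Dudeja and Hsu [DH24]. They bound the product of memory, passes and sample size for weak signals whose low-order moments all vanish. For polynomial links, a label transformation already has an informative second moment [CM20], so bounds of that kind cannot depend on $Q$.

**Sources of the techniques.** Writing the score of a message as a conditional expectation follows [BHÖ20]. Passing from Fisher information to mutual information by a log-Sobolev inequality appears in [ALPC19]. Our blank examples are inspired by the privacy blanket of [BBGN19], and round-by-round growth of information is used for PCA in [SAR18]. The constructions combine partial traces [HSSS16, DNGL23, DPLB24], label preprocessing [CM20] and sample extraction [AKM+21]. The new step is to combine blank examples with a splitting of the label noise, which turns linearity in the labels into conditional independence.

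## 2 Problem Setting

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the Gaussian $L^q$ norm. Integrals and densities on $\mathbb S^{r-1}$ refer to the uniform probability measure. Constants $C$ depend only on the link and the noise level, and $r$ is larger than such a constant. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors.

### 2.1 Data Generating Process

We use the distribution of [OSSW24] with a fixed even link.

**Assumption 1.** The direction $\beta$ is uniform on the unit sphere of an $r$-dimensional subspace $\mathcal S\subseteq\mathbb R^d$. Given $\beta$, the examples $(x_i,y_i)_{i\le N}$ and the query pair $(x,y)$ are independent, with

$$x_i\sim\mathcal N(0,I_d),\qquad y_i=\sigma_*(\langle\beta,x_i\rangle)+\varsigma_i,\qquad \varsigma_i\sim\mathrm{Unif}\{\pm\tau\}.$$

The link $\sigma_*=\sum_{j=Q}^P\frac{c_j}{j!}\mathrm{He}_j$ is even, with $Q\ge2$ and $c_Q\ne0$.

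The risk of a predictor $f$ is $\mathcal R_N(f)=\mathbb E|f-y|$. The true target has risk $\tau$. The best constant has risk $\mathcal R_0=\min_t\mathbb E|t-y|$, which exceeds $\tau$ because $\sigma_*$ is unbounded.

### 2.2 Student Model: Label-linear Transformer

Let $\nu(t)\propto(1+t^2)^{-4}$, a symmetric density with finite fourth moment. The model reads the context labels as

$$\tilde y_i=y_i+\eta(\xi_i+\xi_i'),\qquad \xi_i,\xi_i'\overset{\text{i.i.d.}}{\sim}\nu,\qquad 0<\eta\le1. \tag{2.1}$$

**Definition 1.** A *label-linear transformer* of depth $L$, width $m$ and precision $p\ge1$ computes

$$S_\ell=\sum_{i=1}^N\Big[\tilde y_i\,\phi_{\ell,i}(x_i,S_{<\ell})+\psi_{\ell,i}(x_i,S_{<\ell})\Big]+2^{-p}g_\ell,\qquad \ell=1,\dots,L, \tag{2.2}$$

and predicts $f=F(x,S_1,\dots,S_L)$. The $g_\ell\sim\mathcal N(0,I_m)$ are independent. The maps $\phi_{\ell,i}$ and $\psi_{\ell,i}$ take values in $[-1,1]^m$. Apart from this bound, these maps and $F$ are arbitrary measurable functions.

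**Remark 1.**

- After rescaling and clipping its features, the model of [OSSW24] has $L=1$, $\psi=0$ and a readout linear in $S_1$. Deep linear attention with label-free keys and additive updates of the label coordinate, as in [ACDS23], also has the form (2.2). The width counts the entries of the key–value summary. The MLPs may be of any size.
- Some precision limit is necessary, since one real number could encode the whole prompt. The CSQ heuristic corresponds to an error of order $\sqrt N$ in (2.2). Ours is $2^{-p}$, which can be any inverse polynomial.
- The predictor of [OSSW24] tolerates (2.1). Its attention matrix has Frobenius norm $\tilde O(r^{2P}/m)$, so the perturbation moves its output by $\tilde O(\eta r^{2P}/\sqrt N)$ in $L^2$. This is within the error bound proved there.

## 3 Narrow Transformers Obey the Information Exponent

### 3.1 Main Theorem

Let $\Phi_\alpha(t)=\alpha+\max\{t,(Q-1)t\}$, and let $\alpha_L$ be the unique $\alpha>0$ for which $L$ iterations of $\Phi_\alpha$ take $-\frac12$ to $\frac12$. The orbit increases, so it uses the branch $t$ first and the branch $(Q-1)t$ in its last $j$ steps, for some $j<L$. Solving gives

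$$\alpha_L=\min_{0\le j<L}\ \frac{1+(Q-1)^j}{2\big[(L-j)(Q-1)^j+\sum_{i=0}^{j-1}(Q-1)^i\big]}\ \in\Big[\frac1{2L},\frac1L\Big]. \tag{3.1}$$

**Theorem 1.** *Let Assumption 1 hold, let $L\le\log r$, and set $\kappa=\max\{1,mp/r\}$. Every label-linear transformer satisfies*

$$\mathcal R_N(f)\ \ge\ \mathcal R_0-\Big(\frac{\log r}{\eta}\Big)^{C}\sqrt{\frac{\kappa N}{r^{Q/2+\alpha_L}}+\frac{\kappa^2}{r^{\alpha_L}}}.$$

When the subtracted term is small, the model gains essentially nothing over ignoring its prompt. The next result shows that the first term under the root is sharp, and that a width term like the second is unavoidable.

**Theorem 2.** *Let Assumption 1 hold and fix $\epsilon>0$. There is a constant $C_\epsilon$ such that, for $r\ge C_\epsilon$, $L\le\log r$, $\eta\le1$ and $p\ge C_\epsilon\log r$, some label-linear transformer has $\mathcal R_N(f)\le\tau+\epsilon$ in each of these cases:*

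1. *$m\ge r$ and $N\ge C_\epsilon L^2r^{Q/2+\alpha_L}$.*
2. *$L=1$, $r\le m\le r^{3/2}$ and $N\ge C_\epsilon r^{Q/2+2}(\log r)^2/m$.*
3. *$m,N\ge C_\epsilon L^2r^{1+1/L}$. For $L=1$, the condition on $N$ can be relaxed to $N\ge C_\epsilon r$.*

Fix $0<\epsilon<\mathcal R_0-\tau$, $\eta=1/\log r$ and $p=\lceil C_\epsilon\log r\rceil$. Let $N^*(m,L)$ be the least prompt length at which risk $\tau+\epsilon$ is attainable.

**Corollary 3.** *For a sufficiently large constant $C'$, the following hold.*

1. *If $L$ is fixed and $r\le m=\tilde O(r)$, then $N^*(m,L)=\tilde\Theta(r^{Q/2+\alpha_L})$.*
2. *If $r\le m\le r^{3/2}/(\log r)^{C'}$, then $N^*(m,1)=\tilde\Theta(r^{Q/2+2}/m)$.*
3. *If $Q\ge4$ and $r(\log r)^{C'}\le m\le r^2$, the least $L$ with $N^*(m,L)\le r^{Q/2}$ is $\Theta\big(\log r/\log(m/r)\big)$.*

**Proof.** The first two statements combine the theorems, using $\alpha_1=1$. For the third, Theorem 1 shows that success with $N\le r^{Q/2}$ and $L\le\log r$ forces $(m/r)^5\ge r^{1/(2L)}$. Conversely, Theorem 2(3) applies with $L=\lceil2\log r/\log(m/r)\rceil$ and $N=m$. ∎

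**Remark 2.** The proof of Theorem 1 does not use $c_Q\ne0$, and its constants are uniform over links of bounded degree and bounded coefficients. By conditioning on the link, it extends to every task distribution of [OSSW24] supported on even links, with $\mathcal R_0$ averaged over the link.

**Comparison against label-dependent embeddings.** If the MLP may read the labels, width $r$ and $O(L^2r^{1+1/L})$ examples suffice for every $Q$ (Appendix D.3). The dependence on $Q$ in Theorem 1 is therefore caused by keeping the labels out of the MLP.

### 3.2 Proof Sketch of Main Theorem

#### 3.2.1 Blank Examples

We bound the gradient of the log-likelihood of $S_{\le\ell}$ with respect to $\beta$. Because of (2.1), the law of an example is a mixture in which a small fraction of examples are *blank*, with labels independent of their inputs. The gradient can be written as a conditional expectation involving only one group of blank examples. Given that group's contributions to the sums, its posterior depends on $\beta$ only through the earlier layers. We use a separate group for each step of the induction.

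#### 3.2.2 Splitting the Labels

A blank label is a sum of two independent parts. Linearity in the labels lets us reveal the contributions of the two parts separately. They then remain independent given the inputs, however adaptive the layers are.

Suppose the revealed sums carry $B$ nats. Each part of a typical label is then biased by about $\sqrt{B/N}$. The correlational term of the gradient involves one bias, so it has total weight $\sqrt{NB}$. The remaining term involves the product of both biases, so its total weight is $B$, whatever the prompt length.

#### 3.2.3 Growth of Information

If the posterior density of $\beta$ is at most $e^I$ before a layer, we show that afterwards it is at most $e^{I'}$ with high probability. Up to logarithmic factors,

$$I'=\big(\kappa Nr^{-Q/2}+\kappa^2\big)\,\Psi(I),\qquad \Psi(I):=\max\big\{I,\ \sqrt r\,(I/\sqrt r)^{Q-1}\big\}.$$

In the variable $t=\log_rI-\frac12$, this is the map $\Phi_\alpha$. Learning requires $I$ to grow from $1$ to order $r$, which gives (3.1).

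## 4 Conclusion and Future Direction

For even links, we determined the best prompt length that the embedding of [OSSW24] allows at width $\tilde O(r)$ and any fixed depth. We also found, up to a constant factor, the depth at which the information exponent stops being an obstruction. Several questions remain.

- The critical width lies between $r^{1+\alpha_L/2}$ and $r^{1+1/L}$, up to logarithmic factors. We do not determine it exactly, even for one layer.
- The proof uses the polynomial tails of the perturbation (2.1). It does not cover models that rely on reading their labels exactly.
- Theorem 2 concerns expressivity. We do not show that gradient-based pretraining finds these constructions.

## A Preliminaries

### A.1 Standard Inequalities

**(F1) Relative entropy.** We have $\mathbb E_\rho W\le\mathrm{KL}(\rho\|\mu)+\log\mathbb E_\mu e^W$. If $\mu$ is a product measure, superadditivity and Pinsker's inequality give $2\sum_i\mathrm{TV}(\rho_i,\mu_i)^2\le\mathrm{KL}(\rho\|\mu)$.

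**(F2) The sphere** [BGL14]. Lipschitz functions on $\mathbb S^{r-1}$ satisfy $\mathrm{Ent}(h^2)\le\frac2{r-1}\int\|\nabla h\|^2$. If $h$ vanishes outside a set of measure at most $e^{-t}$, Jensen's inequality gives $\mathrm{Ent}(h^2)\ge t\int h^2$. For a unit vector $u$, the set $\{b:\langle b,u\rangle^2>t\}$ has measure at most $2e^{-rt/2}$.

**(F3) Gaussian space** [Pis86, BGL14]. For $q\ge2$, we have $\|G-\mathbb EG\|_q\le C\sqrt q\,\|\nabla G\|_q$. A polynomial of degree $k$ satisfies $\|G\|_q\le q^{k/2}\|G\|_2$. The Hermite tensor $\mathbf H_k(x)$ satisfies $\|\langle T,\mathbf H_k\rangle\|_2^2\le k!\,\|T\|_F^2$.

**(F4) Random matrices** [Tro16]. Let $W=\sum_iW_i$ be a sum of independent centered matrices with both dimensions at most $r$. Then

$$\mathbb E\|W\|^2\le C\log r\,\max\{\|\mathbb EWW^\top\|,\|\mathbb EW^\top W\|\}+C(\log r)^2\,\mathbb E\max_i\|W_i\|^2.$$

### A.2 From Overlap to Risk

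**Lemma 4.** *Suppose every randomized unit-vector estimator $\hat\beta$ based on $S=S_{\le L}$ satisfies $\mathbb E\langle\hat\beta,\beta\rangle^2\le\Delta$. Then $\mathcal R_N(f)\ge\mathcal R_0-C\sqrt\Delta$.*

**Proof.** Let $H$ be the distribution function of $\sigma_*(z)$ for $z\sim\mathcal N(0,1)$. Let $H_{S,x}$ be that of $\sigma_*(\langle\beta,x\rangle)$ given $(S,x)$. Draw $\beta'$ independently from the posterior of $\beta$ given $S$.

The function $z\mapsto\mathbf 1\{\sigma_*(z)\le t\}-H(t)$ is even and centered, so its Hermite expansion starts at degree two or higher. Hence

$$\mathbb E\big(H_{S,x}(t)-H(t)\big)^2\le H(t)(1-H(t))\,\mathbb E\langle\beta,\beta'\rangle^2\le H(t)(1-H(t))\,\Delta.$$

The expected 1-Wasserstein distance between the two laws is therefore at most $\sqrt\Delta\int\sqrt{H(1-H)}\,dt\le C\sqrt\Delta$. Given $(S,x)$, the prediction is a constant, and the loss is 1-Lipschitz in the target value. The claim follows. ∎

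## B Averages of Ridge Functions

Let $I\ge1$, and let $\pi\le e^I$ be a probability density on $\mathbb S^{r-1}$. Let $u$ be a vector field with $u(b)\perp b$ and $\|u(b)\|\le1$. For $h:\mathbb R\to\mathbb R$, define

$$G_h(x)=\int h(\langle b,x\rangle)\,\langle u(b),x\rangle\,\pi(b)\,db,\qquad x\sim\mathcal N(0,I_r).$$

For each $b$, the variables $\langle b,x\rangle$ and $\langle u(b),x\rangle$ are independent. Thus $\mathbb EG_h=0$ and $\|G_h\|_2\le\|h\|_2$.

**Lemma 5.**

1. *For odd $k$, $\ \|G_{\mathrm{He}_k}\|_2^2\le C_k\,r^{-k/2}\max\{I/\sqrt r,(I/\sqrt r)^k\}$.*
2. *If $h$ is odd and $C^1$, then $\|G_h\|_q\le Cq\,\|h'\|_\infty\sqrt{I/r}$ for all $q\ge2$.*

**Proof.** Let $T$ be a symmetric tensor of odd order $k$ with $\|T\|_F\le1$. The polynomial $\langle T,x^{\otimes k}\rangle$ is a linear combination of the terms $\langle\mathrm{tr}^{(k-j)/2}T,\mathbf H_j(x)\rangle$ for odd $j\le k$, with coefficients depending only on $k$. Each partial trace multiplies the Frobenius norm by at most $\sqrt r$. By (F3),

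$$\|\langle T,x^{\otimes k}\rangle\|_{2I}^2\le C_k\sum_{j\le k,\ j\text{ odd}}r^{(k-j)/2}I^j.$$

The norm and direction of $x$ are independent, and $\big\|\,\|x\|^k\big\|_{2I}\ge r^{k/2}$. Jensen's inequality and $\pi\le e^I$ now give

$$\int\langle T,b^{\otimes k}\rangle^2\pi\le e\Big(\int|\langle T,b^{\otimes k}\rangle|^{2I}\Big)^{1/I}\le D_k:=C_k\,r^{-k/2}\max\{I/\sqrt r,(I/\sqrt r)^k\}.$$

By duality, every scalar function $g$ satisfies

$$\Big\|\int g(b)\,b^{\otimes k}\,\pi\Big\|_F^2\le D_k\int g^2\pi. \tag{B.1}$$

Summing over coordinates extends (B.1) to vector-valued $g$.

For the first claim, $u\perp b$ gives $G_{\mathrm{He}_k}=\langle\int u\otimes b^{\otimes k}\pi,\mathbf H_{k+1}\rangle$. Apply (B.1) and (F3).

For the second, assume $\|h'\|_\infty=1$ and note that $D_1=CI/r$. Write $\nabla G_h=U_1+U_2$, where

$$U_1=\int h(\langle b,x\rangle)\,u\,\pi,\qquad U_2=\int h'(\langle b,x\rangle)\langle u,x\rangle\,b\,\pi.$$

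By (B.1), $\|U_2\|^2\le D_1\int\langle u,x\rangle^2\pi$, so $\|U_2\|_q\le C\sqrt{qD_1}$.

Again by (B.1), the Jacobian of $U_1$ has Frobenius norm at most $\sqrt{D_1}$ everywhere. Since $h$ is odd, $\mathbb EU_1=0$. Applying (F3) with $q=2$ to each coordinate gives $\mathbb E\|U_1\|^2\le CD_1$. Applying (F3) to the $\sqrt{D_1}$-Lipschitz function $\|U_1\|$ then gives $\|U_1\|_q\le C\sqrt{qD_1}$. A last application of (F3), to $G_h$, completes the proof. ∎

## C Proof of Theorem 1

In this appendix, $\lesssim$ hides a factor $(\log r/\eta)^C$. Put

$$\varepsilon_0=e^{-(\log r)^3},\qquad A=(\log r/\eta)^{C_0}\big(\kappa Nr^{-Q/2}+\kappa^2\big),$$

with $C_0$ to be chosen. We may assume $A\le r^{\alpha_L}$, since otherwise the claimed lower bound is negative for large $C$. In particular, $N$, $m$, $p$ and $1/\eta$ are polynomially bounded in $r$.

By Lemma 4, it suffices to prove that every estimator satisfies

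$$\mathbb E\langle\hat\beta,\beta\rangle^2\le CA\,r^{-\alpha_L}. \tag{C.1}$$

### C.1 Reductions and Blank Examples

Condition on the noises $\varsigma_i$ and on the components of the $x_i$ orthogonal to $\mathcal S$. Absorb them into the position-dependent maps. We may then take $x_i\in\mathbb R^r$ and $\varsigma_i=0$, with features bounded by $1+\tau$.

Next, replace the link in the context by $\sigma(z)=\sigma_*(z)\chi(z/\log r)$. Here $\chi$ is smooth and even, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. This changes the joint law of $\beta$ and the context by at most $1/r$ in total variation, which is harmless in (C.1). It also gives $\|\sigma'-\sigma_*'\|_2\le r^{-Q}$.

Set $a=\sigma/\eta$ and absorb a factor $\eta$ into $\phi$. The labels become

$$\tilde y_i=w_i+\xi_i',\qquad w_i=a(\langle\beta,x_i\rangle)+\xi_i,$$

where $a$ is even and $|a|,|a'|,|a''|\lesssim1$. Define

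$$\Lambda(z,w)=\frac{\nu(w-a(z))}{\nu(w)},\qquad s(t)=-\frac{\nu'(t)}{\nu(t)}=\frac{8t}{1+t^2}.$$

We have $\partial_w\Lambda=\Lambda\,(s(w)-s(w-a))$ and $|s'(t)|\le8/(1+t^2)$. Together with the inequality $1+w^2\le2(1+(w-t)^2)(1+t^2)$, these give

$$\Lambda+\Lambda^{-1}\lesssim1,\qquad |\partial_w\Lambda|+|\partial_z\partial_w\Lambda|\lesssim\frac1{1+w^2}. \tag{C.2}$$

Let $c=(\inf\Lambda)/(2L)$, so that $1/c\lesssim1$. We generate the context by giving each example an independent *type*.

- Each type $j\in\{1,\dots,L\}$ has probability $c$. Such an example is *blank*, meaning that $(x_i,w_i,\xi_i')\sim\mathcal N(0,I_r)\otimes\nu\otimes\nu$.
- Type $0$ has probability $1-Lc$. Here $x_i$ and $\xi_i'$ are drawn as before, and $w_i$ has conditional density $(\Lambda(\langle\beta,x_i\rangle,w)-Lc)\,\nu(w)/(1-Lc)$.

Averaging over types recovers the correct law. We also split the precision error as

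$$2^{-p}g_k=\zeta\sum_{j=1}^L(g_{k,j}+g'_{k,j}),\qquad \zeta=2^{-p}/\sqrt{2L},$$

with independent standard Gaussian vectors.

Let $J_j$ be the set of examples of type $j$. Let $\mathcal D_j$ consist of $J_j$, the triples $(x_i,w_i,\xi'_i)_{i\in J_j}$ and the vectors $(g_{k,j},g'_{k,j})_{k\le L}$. The collection $\mathcal D_1,\dots,\mathcal D_L$ is independent of $\beta$.

Let $\mathcal F_\ell$ be the $\sigma$-field generated by $S_1,\dots,S_\ell$ and $\mathcal D_{\ell+1},\dots,\mathcal D_L$. Let $\pi_\ell$ be the posterior density of $\beta$ given $\mathcal F_\ell$. These $\sigma$-fields are not nested. Note that $\pi_0=1$, and that $\pi_L$ is the posterior given the attention outputs alone.

### C.2 Posterior of One Blank Group

Fix $\ell\ge1$. Write $J=J_\ell$ and $Z=(x_i,w_i,\xi_i')_{i\in J}$. Let $\mathcal O$ consist of $\beta$, all types, the examples outside $J$, and the vectors $g_{k,j},g'_{k,j}$ with $j\ne\ell$. Given $\mathcal O$, the law of $Z$ is $P_0=(\mathcal N(0,I_r)\otimes\nu\otimes\nu)^{\otimes J}$.

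For $k\le\ell$, with the features evaluated at $(x_i,S_{<k})$, set

$$M_k=\sum_{i\in J}(w_i\phi_{k,i}+\psi_{k,i})+\zeta g_{k,\ell},\qquad M_k'=\sum_{i\in J}\xi_i'\phi_{k,i}+\zeta g'_{k,\ell}.$$

Let $M=(M_k,M_k')_{k\le\ell}$, and let $\rho$ be the conditional law of $Z$ given $(\mathcal O,M)$.

**Lemma 6.**

1. *The measure $\rho$ is $\mathcal F_{\ell-1}$-measurable.*
2. *Under $\rho$, the vectors $(w_i)_{i\in J}$ and $(\xi_i')_{i\in J}$ are independent given $X=(x_i)_{i\in J}$.*
3. *With probability at least $1-2\varepsilon_0$, we have $\mathrm{KL}(\rho\|P_0)\le B$, where $B$ is deterministic and $1\le B\lesssim\kappa r$.*

**Proof.** By linearity in the labels, $S_k-M_k-M_k'$ is a function of $\mathcal O$ and $S_{<k}$. By induction, $S_{\le k}$ is a function of $\mathcal O$ and $(M_j,M'_j)_{j\le k}$.

Let $\gamma_\zeta$ be the density of $\mathcal N(0,\zeta^2I_m)$. Given $\mathcal O$, the pair $(Z,M)$ has density

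$$\prod_{k\le\ell}\gamma_\zeta\Big(M_k-\sum_{i\in J}(w_i\phi_{k,i}+\psi_{k,i})\Big)\ \gamma_\zeta\Big(M_k'-\sum_{i\in J}\xi_i'\phi_{k,i}\Big) \tag{C.3}$$

with respect to $P_0\otimes\mathrm{Lebesgue}$. Thus $d\rho/dP_0$ equals (C.3) divided by its $P_0$-integral $q(M)$, which is the conditional density of $M$.

As a function of $Z$, (C.3) is determined by $J$, $M$ and $S_{<\ell}$. All three are $\mathcal F_{\ell-1}$-measurable, which proves the first claim. For fixed $X$, it factors into a function of $w$ and a function of $\xi'$, which proves the second.

Since $\mathbb E\|M\|_\infty\le r^C$, the vector $M$ lies outside the cube $[-\varepsilon_0^{-2},\varepsilon_0^{-2}]^{2\ell m}$ with probability at most $\varepsilon_0$. The probability that it lies inside and satisfies $q(M)\le\varepsilon_0(\varepsilon_0^2/2)^{2\ell m}$ is also at most $\varepsilon_0$. The product (C.3) never exceeds $\zeta^{-2\ell m}$. Outside these two events, therefore,

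$$\log\frac{d\rho}{dP_0}\le B:=2Lm\log\frac{2}{\zeta\varepsilon_0^2}+(\log r)^3\lesssim mp\le\kappa r.\qquad∎$$

Define a tangent vector field on the sphere and its posterior mean by

$$Y(b)=\frac1c\sum_{i\in J}s(\xi_i')\,\Lambda(\langle b,x_i\rangle,w_i)\,a'(\langle b,x_i\rangle)\,(I_r-bb^\top)x_i,\qquad v(b)=\mathbb E_\rho Y(b).$$

By Lemma 6, the whole field $v$ is $\mathcal F_{\ell-1}$-measurable.

**Lemma 7.** *The density $\pi_\ell$ is positive and $C^1$, and $\nabla\log\pi_\ell(\beta)=\mathbb E[v(\beta)\mid\beta,\mathcal F_\ell]$.*

**Proof.** Condition on $\mathcal D_{>\ell}$ and put $c'=1-(L-\ell)c$. Given $\beta=b$, the remaining examples are independent. For each of them, with $z=\langle b,x\rangle$, the label has conditional density

$$\varpi(y\mid z)=\frac{(\nu*\nu)(y-a(z))-(L-\ell)c\,(\nu*\nu)(y)}{c'}.$$

Placing the derivative on the second factor of the convolution gives

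$$\partial_z\varpi(y\mid z)=\frac{a'(z)}{c'}\int\Lambda(z,w)\,s(y-w)\,\nu(w)\,\nu(y-w)\,dw. \tag{C.4}$$

Each remaining example has type $\ell$ with probability $c/c'$. In that case $(w,\xi')\sim\nu\otimes\nu$.

Let $K(S\mid\text{data})$ be the density of $S_{\le\ell}$ given $\mathcal D_{>\ell}$ and the examples. It is a product of Gaussian densities, hence positive and bounded. It depends on an example only through $(x_i,\tilde y_i)$. The likelihood of $b$ is $\mathbb E_bK(S\mid\text{data})$, with $S$ held fixed.

By (C.2), we may differentiate under the integral. The product rule and (C.4) yield

$$\nabla_b\,\mathbb E_bK(S\mid\text{data})=\mathbb E_b\big[K(S\mid\text{data})\,Y(b)\big].$$

The prior is uniform, so $\nabla\log\pi_\ell(\beta)=\mathbb E[Y(\beta)\mid\beta,\mathcal F_\ell]$. Finally, $(\mathcal O,M)$ determines both $\beta$ and the variables generating $\mathcal F_\ell$, and $\mathbb E[Y(\beta)\mid\mathcal O,M]=v(\beta)$. The tower property concludes the proof. ∎

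### C.3 The Field Is Small on Most of the Sphere

**Lemma 8.** *Let $1\le I\le r$. There is a deterministic $\Gamma$ with*

$$\Gamma^2\lesssim NB\,r^{-Q/2}\,\Psi(I)+B^2I/r$$

*such that, whenever $\mathrm{KL}(\rho\|P_0)\le B$, the set $\{b:\|v(b)\|>\Gamma\}$ has measure at most $\varepsilon_0e^{-I}$.*

**Proof.** Fix $\rho$. It suffices to show $\int\|v\|\pi\le\Gamma$ for every density $\pi\le e^I/\varepsilon_0$. Indeed, if the set were larger, its uniform density would contradict this bound.

Take $u=v/\|v\|$, with $u=0$ where $v=0$. We apply Lemma 5 with $I+(\log r)^3\lesssim I$ in place of $I$. The function $h_w(z)=\Lambda(z,w)a'(z)$ is odd in $z$, because $a$ is even. Its average over $w\sim\nu$ is $a'$. Put

$$G(x,w)=G_{h_w}(x),\qquad \bar G=G_{a'},\qquad G^*(x)=|\bar G(x)|+\int|\partial_wG(x,w)|\,dw.$$

**Step 1: bounds under the Gaussian law.** The derivative $\sigma_*'$ is a combination of $\mathrm{He}_k$ with $k$ odd and $Q-1\le k<P$. Lemma 5(1), the bound $I\le r$ and the truncation estimate give

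$$\|\bar G\|_2^2\lesssim r^{-Q/2}\,\Psi(I). \tag{C.5}$$

The function $\partial_wh_w$ is also odd in $z$. By (C.2), its Lipschitz constant is $\lesssim(1+w^2)^{-1}$. Lemma 5(2) and Minkowski's inequality give $\|G^*\|_q\lesssim q\sqrt{I/r}$, uniformly in $q\ge2$. Hence $\mathbb Ee^{G^*/\theta}\le2$ for a deterministic $\theta\lesssim\sqrt{I/r}$.

**Step 2: conditional independence.** Let $t_i$ and $t_i'$ be the total variation distances from $\nu$ of the laws of $w_i$ and $\xi_i'$ under $\rho$, given $X$. The chain rule and (F1) give

$$\mathbb E_\rho\sum_it_i^2\le B,\qquad \mathbb E_\rho\sum_i(t_i')^2\le B.$$

The function $s$ has $\nu$-mean zero and oscillation $8$. The function $G(x,\cdot)$ has $\nu$-mean $\bar G(x)$ and oscillation at most $G^*(x)$. By Lemma 6(2), the conditional expectation given $X$ factors, so

$$c\int\|v\|\pi=\sum_{i\in J}\mathbb E_\rho\big[s(\xi_i')\,G(x_i,w_i)\big]\le8\,\mathbb E_\rho\sum_{i\in J}t_i'\big(|\bar G(x_i)|+t_i\,G^*(x_i)\big). \tag{C.6}$$

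**Step 3: change of measure for the inputs.** Let $\theta_1=\theta\log(2N)$ and $W=\min\{\bar G^2/\theta_1^2,1\}$. Under the Gaussian law,

$$\mathbb Ee^{(G^*-\theta_1)_+/\theta}\le1+\frac1N,\qquad \mathbb Ee^W\le1+\frac{2\|\bar G\|_2^2}{\theta_1^2}.$$

Since $|J|\le N$, (F1) yields

$$\mathbb E_\rho\sum_i(G^*(x_i)-\theta_1)_+\le\theta(B+1),\qquad \mathbb E_\rho\sum_iW(x_i)\le B+\frac{2N\|\bar G\|_2^2}{\theta_1^2}.$$

Because $t_i,t_i'\le1$ and $|\bar G|\le G^*$, each summand on the right of (C.6) is at most

$$\theta_1t_i'\sqrt{W(x_i)}+\theta_1t_it_i'+2\,(G^*(x_i)-\theta_1)_+.$$

By Cauchy–Schwarz, the right side of (C.6) is at most $C(\sqrt{NB}\,\|\bar G\|_2+\theta_1B)$. Now use (C.5) and $1/c\lesssim1$. ∎

### C.4 Induction over the Layers

Let $\alpha=\log_rA\in(0,\alpha_L]$. Set $I_0=1$ and $I_\ell=A\,\Psi(I_{\ell-1})$, so that $\log_rI_\ell=\frac12+\Phi_\alpha^\ell(-\frac12)$. Monotonicity of $\Phi_\alpha(t)$ in both arguments gives

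$$1=I_0\le I_1\le\dots\le I_L\le r^{1-(\alpha_L-\alpha)}\le r. \tag{C.7}$$

Let $\delta_\ell=\mathbb P(\pi_\ell(\beta)>e^{I_\ell})$, so that $\delta_0=0$. We claim that

$$\delta_\ell\le r^C(\delta_{\ell-1}+\varepsilon_0). \tag{C.8}$$

Take $\Gamma$ from Lemma 8 with $I=I_{\ell-1}$. The field $v$ is $\mathcal F_{\ell-1}$-measurable, and $\beta$ has density $\pi_{\ell-1}$ given $\mathcal F_{\ell-1}$. Lemmas 6 and 8 therefore imply

$$\mathbb P(\|v(\beta)\|>\Gamma)\le2\varepsilon_0+\delta_{\ell-1}+e^{I}\cdot\varepsilon_0e^{-I}.$$

We have $\|Y(\beta)\|\lesssim\sum_i\|x_i\|$, and $\max_i\|x_i\|\le4\sqrt r$ except with probability $e^{-2r}$. Jensen's inequality and Cauchy–Schwarz give

$$\mathcal E:=\mathbb E\big[\|v(\beta)\|^2\,\mathbf 1\{\|v(\beta)\|>\Gamma\}\big]\le r^C(\delta_{\ell-1}+\varepsilon_0).$$

For $t\ge1$, write $\mu(t)=\mathbb P(\log\pi_\ell(\beta)>t)$ and consider

$$h=\sqrt{\pi_\ell}\,\min\{(\log\pi_\ell-t)_+,1\}.$$

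This function vanishes outside a set of measure at most $e^{-t}$. Almost everywhere,

$$\|\nabla h\|\le\tfrac32\sqrt{\pi_\ell}\,\|\nabla\log\pi_\ell\|\,\mathbf 1\{\log\pi_\ell>t\}.$$

Apply (F2) and take expectations. By Lemma 7 and Jensen's inequality,

$$t\,\mu(t+1)\le\frac5r\,\mathbb E\big[\|v(\beta)\|^2\,\mathbf 1\{\log\pi_\ell(\beta)>t\}\big]\le\frac5r\big(\Gamma^2\mu(t)+\mathcal E\big).$$

For $t\ge1+15\Gamma^2/r$, this gives $\mu(t+1)\le\mu(t)/3+\mathcal E$. Iterating,

$$\mu\big(15\Gamma^2/r+(\log r)^3+2\big)\le\varepsilon_0+2\mathcal E.$$

Since $B\lesssim\kappa r$ and $I\le\Psi(I)$, we have $\Gamma^2/r\lesssim(\kappa Nr^{-Q/2}+\kappa^2)\Psi(I_{\ell-1})$. The argument of $\mu$ is thus at most $I_\ell$ for a large enough $C_0$, independent of $\ell$. This proves (C.8).

As $L\le\log r$, we obtain $\delta_L\le(2r^C)^L\varepsilon_0\le1/r$. By the last part of (F2), every estimator based on $S_{\le L}$ satisfies

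$$\mathbb E\langle\hat\beta,\beta\rangle^2\le\delta_L+\int_0^\infty\min\{1,2e^{I_L-rt/2}\}\,dt\le\frac{CI_L}r.$$

By (C.7), $I_L/r\le Ar^{-\alpha_L}$. This proves (C.1), and hence Theorem 1. ∎

## D Constructions and Proof of Theorem 2

Project the inputs onto $\mathcal S\cong\mathbb R^r$. Fix a small $\delta\le1/4$, and let $K$ be large depending on $\delta$. Each construction finds a unit vector $\hat\beta$ within $3\delta$ of $\pm\beta$, with probability $1-C\delta$. The readout $\sigma_*(\langle\hat\beta,x\rangle)$ then has risk at most $\tau+C\delta$.

Layers compute averages over disjoint batches of size $n$, selected by position. Unused examples and coordinates are ignored. All features are bounded by $r^C$ when $\max_i\|x_i\|\le r$ over the examples used. Rescaling and clipping them to $[-1,1]$ therefore alters the computation with probability $o(1)$.

For $p\ge C_\epsilon\log r$, the precision error in each entry of an average has variance at most $1/n$. It then obeys every bound stated below for the sampling error $W$, and we include it in $W$. We also use the small-ball bound $\mathbb P(\|\beta_{1:k}\|\le\delta\sqrt{k/r})\le C\delta$.

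**Lemma 9.** *Let $V=\beta\mu^\top+W\in\mathbb R^{r\times k}$, with $\mu\ne0$ and $\|W^\top\beta\|\le\|\mu\|/2$. Then*

$$\mathrm{ov}(V):=\frac{\|V^\top\beta\|}{\|V\|}\ge\frac14\min\Big\{1,\frac{\|\mu\|}{\|W\|}\Big\}.$$

*Moreover, the top left singular vector $\hat\beta$ of $V$ is within $3\|W\|/\|\mu\|$ of $\pm\beta$.*

**Proof.** We have $\|\mu\|/2\le\|V^\top\beta\|\le\|V\|\le\|\mu\|+\|W\|$, which gives the first claim. The second follows from $\|(I_r-\beta\beta^\top)\hat\beta\|\le\|W\|/\|V\|\le2\|W\|/\|\mu\|$. ∎

### D.1 Width $r$

For a tensor $T$ of order $Q-1$ with $\|T\|_F=1$, one layer can compute the vector

$$V=\frac1n\sum_i\tilde y_i\,\mathbf H_Q(x_i)[T]=\mu\beta+W,\qquad \mu=c_Q\langle T,\beta^{\otimes(Q-1)}\rangle. \tag{D.1}$$

By (F3), the centered error $W$ has variance at most $C/n$ in every direction.

Let $t_\ell=\Phi_{\alpha_L}^\ell(-\frac12)$, $n=\lceil KLr^{Q/2+\alpha_L}\rceil$ and $u_0=e_1$. Layer $\ell$ uses

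$$T=\begin{cases}u_{\ell-1}\otimes(I_r/\sqrt r)^{\otimes(Q/2-1)}&\text{if }t_{\ell-1}\le0,\\ u_{\ell-1}^{\otimes(Q-1)}&\text{otherwise,}\end{cases}$$

and sets $u_\ell=V/\|V\|$.

We show by induction that $\langle u_\ell,\beta\rangle^2\ge\delta^2r^{t_\ell-1/2}$. For $\ell=0$, this holds with probability $1-C\delta$. If it holds at $\ell-1$, either choice of $T$ gives

$$n\mu^2\ge c_Q^2\,\delta^{2Q}KL\,r^{t_\ell+1/2}.$$

By Markov's inequality, with probability $1-2\delta/L$ we have $n\|W\|^2\le CLr/\delta$ and $n\langle W,\beta\rangle^2\le CL/\delta$. For large $K$, Lemma 9 applies and $\mu^2/\|W\|^2\ge\delta^{-2}r^{t_\ell-1/2}$. This completes the induction step. At the last layer $t_L=\frac12$, so $\|W\|\le\delta|\mu|$, and we take $\hat\beta=u_L$.

### D.2 One Layer

Let $k=\lfloor m/r\rfloor\le\sqrt r$ and $n=\lceil Kr^{Q/2+1}(\log r)^2/k\rceil$. Compute (D.1) for the $k$ tensors $e_j\otimes(I_r/\sqrt r)^{\otimes(Q/2-1)}$, and arrange the results as the columns of $V=\beta\mu^\top+W$. Then $\mu=c_Qr^{-(Q-2)/4}\beta_{1:k}$, so $\|\mu\|^2\ge c_Q^2\delta^2kr^{-Q/2}$ with probability $1-C\delta$.

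Let $Y_i$ be the centered matrix contributed by example $i$. By (F3), $\mathbb E\langle u,Y_iu'\rangle^4\le C$ for all unit vectors $u,u'$. Hence $\|\mathbb EY_iY_i^\top\|$ and $\|\mathbb EY_i^\top Y_i\|$ are at most $Cr$, and

$$\mathbb E\max_i\|Y_i\|^2\le\big(n\,\mathbb E\|Y_1\|_F^4\big)^{1/2}\le C\sqrt n\,rk\le Cnr.$$

By (F4), $\mathbb E\|W\|^2\le Cr(\log r)^2/n$. For large $K$, we get $\|W\|\le\delta\|\mu\|$ with probability $1-C\delta$, and Lemma 9 applies.

### D.3 Broadcasting the Labels

Suppose first that $L\ge2$. Let $k=\lceil r^{1/L}\rceil$ and $n=\lceil KLr^{1+1/L}\rceil$, and use $L-1$ batches. The first layer takes $\phi_{1,i}=e_i$ and $\psi_{1,i}=0$. Its output lists the labels as $\hat y_i=\tilde y_i+2^{-p}g_{1,i}$. Later features $\psi_{\ell,i}$ can therefore apply any function to $\hat y_i$.

To choose this function, consider $\omega\mapsto\mathbb E[e^{\mathrm i\omega\sigma_*(z)}\mathrm{He}_2(z)]$. It is the Fourier transform of a signed measure that has positive mass on $\{t:|t|>\max_{|z|\le1}|\sigma_*(z)|\}$. It is thus nonzero on some interval. Pick $\omega$ in that interval with $\cos(\omega\tau)\ne0$.

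The density $\nu$ is a Gaussian scale mixture. Hence the characteristic functions of the two perturbations at $\omega$ are positive and bounded below, uniformly in $\eta\le1$ and $p\ge1$. For a suitable phase $\vartheta$, the function $\mathcal T(y)=\cos(\omega y+\vartheta)$ then satisfies

$$\mathbb E\big[\mathcal T(\hat y_i)(x_ix_i^\top-I_r)\,\big|\,\beta\big]=\lambda\beta\beta^\top,\qquad \lambda\ge1/C.$$

Start from $V_0=(e_1,\dots,e_k)$. For $j=1,\dots,L-1$, layer $j+1$ computes

$$V_j=\frac1n\sum_{i\in\text{batch }j}\mathcal T(\hat y_i)(x_ix_i^\top-I_r)\frac{V_{j-1}}{\|V_{j-1}\|}=\beta\mu^\top+W,\qquad \|\mu\|=\lambda\,\mathrm{ov}(V_{j-1}).$$

Given $\beta$, batch $j$ is independent of $V_{j-1}$. Bernstein's inequality on a net gives $\|W\|\le C\sqrt{r/n}\le CK^{-1/2}r^{-1/(2L)}$ with probability $1-Ce^{-r}$. Markov's inequality gives

$$\|W^\top\beta\|^2\le\frac{CLk}{\delta n}\le\frac{2C}{\delta Kr}$$

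with probability $1-\delta/L$.

We claim that $\mathrm{ov}(V_j)\ge\delta\,r^{-1/2+(j+1)/(2L)}$. For $j=0$, this holds with probability $1-C\delta$. If it holds at $j-1$ and $K$ is large, Lemma 9 applies with

$$\|\mu\|/\|W\|\ge\delta^{-1}r^{-1/2+(j+1)/(2L)},$$

which gives the claim at $j$. At $j=L-1$, this ratio is at least $1/\delta$. The top left singular vector of $V_{L-1}$ is then within $3\delta$ of $\pm\beta$. The width used is $\max\{(L-1)n,rk\}=O(L^2r^{1+1/L})$.

For $L=1$, write $n=\lceil Kr\rceil$ examples into disjoint coordinates of $S_1$, using width $n(r+1)$. The readout forms the matrix $\frac1n\sum_i\mathcal T(\hat y_i)(x_ix_i^\top-I_r)$, up to an inverse-polynomial error. With probability $1-o(1)$, this matrix is within $C/\sqrt K$ of $\lambda\beta\beta^\top$, so Lemma 9 applies. This completes the proof of Theorem 2. ∎

Finally, if the features may depend on the labels directly, the broadcasting layer is unnecessary. The same iteration with $k=1$ and $L$ batches satisfies $\mathrm{ov}(V_j)\ge\delta\,r^{-1/2+j/(2L)}$. It succeeds at width $r$ with $O(L^2r^{1+1/L})$ examples, as stated in Section 3.1.
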